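# Lyapunov Exponents Determine the Accuracy–Expressiveness Frontier of Koopman Learning for Conservative Torus Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes $N$ noise-free snapshots, at states of its choice, of an unknown volume-preserving $C^s$ diffeomorphism of the $n$-torus ($n,s\ge2$). It returns a dictionary of at most $N$ functions. We measure accuracy by the true $L^2$ invariance proximity of the dictionary, and expressiveness by the fraction it captures of the trigonometric polynomials of large fixed degree. We determine the optimal trade-off as $N\to\infty$, in a local minimax sense. At invariance proximity $\theta n/(s\log N)$, the optimal expressiveness is
$$\int\sin^2\Big(\min\Big\{\frac{\theta}{\Lambda(x)},\frac\pi2\Big\}\Big)\,dx,$$
where $\Lambda(x)$ is the largest modulus of a Lyapunov exponent at $x$. No ergodicity, mixing, or hyperbolicity is assumed. No learner exceeds this curve, and one algorithm, knowing only a $C^s$ bound, comes within any prescribed margin of it for every system. In particular, the curve equals one for all $\theta$ exactly when the Kolmogorov–Sinai entropy vanishes.

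*Keywords:* Koopman operator, invariance proximity, sample complexity, Lyapunov exponents

## 1 Introduction

Koopman methods model a nonlinear system by a linear one acting on a dictionary of observables. The model is accurate when the span of the dictionary is nearly invariant, and informative when that span captures many observables. Haseli and Cortés [1] made the tension between these goals adjustable. Their Tunable Symmetric Subspace Decomposition (T-SSD) gives up expressiveness until a prescribed accuracy $\epsilon$ holds on the data.

Varying $\epsilon$ traces a trade-off curve, which depends on the initial dictionary, the pruning rule, and the samples. One would like to know how much of the loss is due to these choices and how much is imposed by the system. For conservative torus maps, this paper computes the curve that remains after optimizing over all dictionaries, algorithms, and experiments.

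*Literature Review:* Extended Dynamic Mode Decomposition (EDMD) [2] fits a linear model on a given dictionary. Its convergence and finite-data errors are studied in [3–5]. Exactly invariant subspaces of a dictionary are identified in [6], and approximately invariant ones in [1,7,8]. Invariance proximity is shown in [9] to equal the worst relative one-step prediction error. The work [7] poses the problem of maximizing dimension at a given proximity.

Several limitations are also known. Colbrook, Mezić, and Stepanenko [10] construct systems that agree with the data to show that certain spectral problems admit no convergent algorithm. Hauser and Hölz [11] use entropy to bound from below the dimension needed for finite-time prediction. DeSantis and Lin [12] study which dynamical properties a finite Koopman model determines. Berry and Das [13] relate the error of iterated forecasts to the top Lyapunov exponent. None of these works determines the optimal trade-off for a given amount of data.

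We borrow four ideas. The local formulation of optimality follows Hájek [14]. Hiding perturbations between samples is standard in minimax theory, and is used for Koopman operators in [10]. Lemma 2.1 is a discrete form of the Mandelstam–Tamm speed limit [15]. Slowly rotating a subspace into an auxiliary copy is Berg's gradual exchange technique [16]; see also Davidson [17].

*Statement of Contributions:* Our main result, Theorem 6.3, is the formula in the abstract. It holds for every volume-preserving $C^s$ torus diffeomorphism, in the model of Section 3.

The first contribution is a strong converse. For any learner, the probability of exceeding the curve tends to zero along some sequence of nearby systems. The learner may be adaptive and randomized, may use arbitrary $L^2$ functions, and need only output a subspace, without a prediction matrix.

The second contribution is a matching algorithm. It converts the time for which an observable remains predictable into an angle. It then rotates, by that angle, a nearly invariant subspace carried by thin tubes around sampled trajectories. Its dictionary has size polynomial in $1/\epsilon$. The algorithm uses exact data and designed experiments, and we make no claim about its running time.

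Sensitive dependence suggests the scale $1/\log N$. The theorem identifies the whole curve on that scale. The curve starts at the volume of the regular region and reaches one at $\theta=\frac\pi2\|\Lambda\|_\infty$. It also determines the distribution of $\Lambda$.

## 2 Preliminaries

### 2.1 Notation

Fix integers $n,s\ge2$ and a number $\Gamma>0$. Let $\mu$ be Lebesgue measure on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Unmarked norms are $L^2(\mu)$ norms or operator norms. We write $P_S$ for the orthogonal projection on $S$, and $1_B$ for an indicator or for multiplication by it. Let $e_k(x)=e^{2\pi ik\cdot x}$. The projection on the span of the $D_d=(2d+1)^n$ characters with $|k|_\infty\le d$ is $P_d$.

Let $\mathcal T$ be the set of $\mu$-preserving $C^s$ diffeomorphisms whose derivatives of orders $1,\dots,s$ have supremum norm less than $\Gamma$. The uniform distance between maps is $d_\infty$. Since $|\det DT|=1$, we can fix $b\ge1$ with $\|DT^{\pm1}\|\le e^b$ on $\mathcal T$. Throughout,
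$$\ell=\frac sn\log N .$$
Asymptotic notation refers to $N\to\infty$. Constants $C$ may depend on fixed parameters, but not on $N$.

### 2.2 Koopman Operator and Invariance Proximity

For $T\in\mathcal T$, the operator $K_Tf=f\circ T$ is unitary. The *invariance proximity* of a finite-dimensional subspace $S\subset L^2$ is
$$\delta_T(S)=\|(I-P_S)K_TP_S\|=\|K_TP_SK_T^*-P_S\|.$$
The second equality holds because $S$ and $K_TS$ have the same finite dimension. Thus $\delta_T(S)$ is the least $\epsilon$ for which these spaces are $\epsilon$-apart in the sense of [1], with $\mu$ in place of the empirical measure. It is also the worst relative error of the ideal EDMD predictor $P_SK_T$ on $S$.

Set $\psi(y)=\sin(\min\{y,\pi/2\})$ for $y\in[0,\infty]$. This function is nondecreasing and concave, with $\psi(0)=0$.

**Lemma 2.1** *(Observables Leave an Accurate Subspace Slowly):* If $\delta_T(S)\le\epsilon\le1$, then for all $f\in L^2$ and $t\in\mathbb Z$,
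$$\|P_Sf\|\le\psi(|t|\arcsin\epsilon)\,\|f\|+\|P_SK_T^tf\|.$$

*Proof.* Let $\|f\|=1$. Every unit vector of $S$ is within angle $\arcsin\epsilon$ of $K_TS$, and conversely. By the triangle inequality on the sphere, $\arcsin\|P_SK_T^tf\|$ changes by at most $\arcsin\epsilon$ when $t$ changes by one. Sum these changes and use the subadditivity of $\psi$. ∎

### 2.3 Lyapunov Exponents

The limits
$$\lambda^\pm(x)=\lim_{t\to\infty}t^{-1}\log\|DT^{\pm t}(x)\|\in[0,b]$$
exist almost everywhere and in $L^1$, and they are $T$-invariant. We set
$$\Lambda=\max\{\lambda^+,\lambda^-\},\qquad w_\theta=\psi(\theta/\Lambda)^2,\qquad \Phi_T(\theta)=\int w_\theta\,d\mu ,$$
with $w_\theta=1$ where $\Lambda=0$. When a reference system $T_0$ is fixed, $\lambda^\pm$, $\Lambda$, and $w_\theta$ refer to $T_0$.

## 3 Problem Statement

A *learner with budget $N$* chooses at most $N$ states $x_i$ and observes $T(x_i)$ exactly. Each choice may depend measurably on the earlier observations and on a random seed. This includes independent samples and samples along trajectories.

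The learner returns a subspace $S\subset L^2$ with $\dim S\le N$. The same bound on the dimension is implied by the full-rank assumption on the dictionary matrices in [1]. We write $\mathbb P_T$ for probability over the seed when the system is $T$.

**Definition 3.1** *(Expressiveness):* The expressiveness of $S$ at degree $d$ is
$$\operatorname{ex}_d(S)=\frac{\operatorname{tr}(P_SP_d)}{D_d}=\frac1{D_d}\sum_{|k|_\infty\le d}\|P_Se_k\|^2 .$$

If $S$ is obtained by pruning the trigonometric dictionary of degree $d$, this is the fraction of dimensions retained. The definition also lets the learner use any other functions.

A learner can guess one given system correctly, so optimality must refer to neighborhoods. We use the shrinking neighborhoods
$$\mathcal N_N(T_0)=\{T\in\mathcal T:\ \|T-T_0\|_{C^s}\le\ell^{-5/4},\ \ \mu\{T\ne T_0\}\le\ell^{-5/4}\}.$$
An impossibility result on these sets also holds on every fixed $C^s$ neighborhood of $T_0$. A guarantee on them holds in particular at $T_0$.

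**Problem 3.2** *(The Accuracy–Expressiveness Frontier):* Call $(\theta,\alpha)$ *attainable at $T_0$* if, for every $d$, some sequence of learners satisfies
$$\liminf_{N\to\infty}\ \inf_{T\in\mathcal N_N(T_0)}\mathbb P_T\big(\delta_T(S)\le\theta/\ell,\ \operatorname{ex}_d(S)\ge\alpha\big)>0 .$$
Given $\theta>0$, find the supremum of the attainable values of $\alpha$.

## 4 Lyapunov Exponents Limit Expressiveness

We show that an accurate learned subspace is nearly orthogonal to any given bounded function that oscillates below the resolution of the data. Most characters become such functions after about $\ell/\Lambda$ steps. Lemma 2.1 then bounds how much of them the subspace can capture.

Fix $T_0\in\mathcal T$, $\theta>0$, and $\beta>0$. Put $\eta=e^{-(1+2\beta)\ell}$. Let $\mathcal Au(x)$ be the average of $u(x+v)$ over $v\in[-\eta,\eta]^n$. The operator $\mathcal A$ is a self-adjoint contraction.

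### 4.1 Accurate Subspaces Miss Unresolved Observables

**Proposition 4.1** *(Resolution Limit):* For large $N$ there is a random system $T_\omega\in\mathcal T$, with $\mathbb P(T_\omega\in\mathcal N_N(T_0))\to1$, that has the following property. For every sequence of learners run on $T_\omega$, every deterministic sequence of functions $|g_N|\le1$, and every $\zeta>0$,
$$\mathbb P\big(\delta_{T_\omega}(S)\le\theta/\ell,\ \ \|P_Sg_N\|^2\ge\|\mathcal Ag_N\|+\zeta\big)\to0 .$$

*Proof. Construction.* Divide $\mathbb T^n$ into cubical cells of side $h=1/\lceil N^{(1+\beta)/n}\rceil$. The *core* of a cell is the concentric cube of side $(1-1/\ell)h$.

In each cell choose a smooth cutoff $\chi$, supported in the interior and equal to one on the core enlarged by $[-\eta,\eta]^n$. Since $\eta\ll h/\ell$, its derivatives of order $j$ can be taken $O((\ell/h)^j)$. In coordinates centered in the cell, and for $v\in[-\eta,\eta]^n$, consider the vector field with components
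$$\frac1{n-1}\sum_j\partial_j\big(\chi\,(v_ix_j-v_jx_i)\big).$$
It is divergence free by antisymmetry, and it equals $v$ on the enlarged core. Its $C^s$ norm is $O(\ell^{s+1}\eta h^{-s})=O(\ell^{s+1}e^{-\beta\ell})$. Its time-one map therefore preserves volume, preserves the cell, and translates the core by $v$. The $C^s$ distance of this map from the identity obeys the same bound.

Declare the cells *active* independently, with probability
$$q=\ell^{-3/2}.$$
In each active cell apply the above map with an independent uniform $v$. Call the resulting diffeomorphism $\varphi_\omega$, and set $T_\omega=\varphi_\omega\circ T_0$. Markov's inequality for the active volume gives $\mathbb P(T_\omega\in\mathcal N_N(T_0))\to1$.

*Conditioning.* The answer to a query $x$ depends only on the random variables of the cell containing $T_0x$. Reveal these variables as the queries are made. Together with the seed, they determine $P=P_S$.

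Next reveal every cell $c$ with $\operatorname{tr}(P1_cP)>\varrho$, where $\varrho=N^{-\beta/2}$. There are at most $N^{1+\beta/2}$ of these, because $\operatorname{tr}P\le N$. Call the remaining cells *free*, and condition on the seed and on everything revealed. The free cells remain independent with their original law, because each decision to reveal a cell used only earlier information.

The union $\Omega$ of the free cores satisfies $\mu(\Omega^c)\le n/\ell+2N^{-\beta/2}$. Let $u=Pg_N$, which is now fixed and has $\|u\|\le1$. Then
$$\|u\|^2=\langle g_N,u\rangle\le\|\mathcal Ag_N\|+\|1_\Omega(u-\mathcal Au)\|+2\mu(\Omega^c)^{1/2}.$$
Let $p$ be the conditional probability that $\delta_{T_\omega}(S)\le\theta/\ell$. It suffices to prove that $p=o(1)$, uniformly over the conditioning, whenever
$$\|1_\Omega(u-\mathcal Au)\|\ge\zeta/2. \tag{1}$$

*Comparison of two systems.* Resample the free cells to obtain $\omega'$. With probability $p^2$, the subspace $S$ has proximity at most $\theta/\ell$ for both systems. On this event, the unitary $V=K_{T_\omega}^{-1}K_{T_{\omega'}}$ satisfies $\|(I-P)VP\|\le2\theta/\ell$.

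The factor $K_{T_0}$ cancels in $V$, so $V$ acts cell by cell. It is the identity outside the union $\Sigma$ of the free cells that are active in $\omega$ or $\omega'$. The operator $P1_\Sigma P$ on $S$ is a sum of independent positive matrices of norm at most $\varrho$. Its mean has norm at most $2q$. By Lemma A.2,
$$\mathbb P(\|P1_\Sigma\|>1/2)\le N(8eq)^{1/(4\varrho)}=o(1).$$
Hence, with probability at least $p^2-o(1)$,
$$\|Vu-u\|\le\|(I-P)Vu\|+\|P1_\Sigma(Vu-u)\|\le\frac{2\theta}\ell+\frac12\|Vu-u\|,$$
and so
$$\|Vu-u\|^2\le16\theta^2/\ell^2. \tag{2}$$

On the other hand, $\|Vu-u\|^2\ge\sum_{c\text{ free}}\xi_c$, with $\xi_c$ defined as follows. If $c$ is inactive in $\omega$, and active in $\omega'$ with vector $v$, then $\xi_c$ is the integral of $|u(x+v)-u(x)|^2$ over its core. Otherwise $\xi_c=0$.

These variables are independent, and $0\le\xi_c\le4\|1_cu\|^2\le4\varrho$. Their sum thus has variance at most $16\varrho$. By Jensen's inequality and (1), its mean is at least $q(1-q)\zeta^2/4$. Both $\ell^{-2}$ and $\sqrt\varrho$ are $o(q)$, so Chebyshev's inequality shows that (2) has probability $o(1)$. Therefore $p^2=o(1)$. ∎

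### 4.2 No Learner Exceeds the Curve

**Lemma 4.2** *(Positive Exponents Make Most Characters Unresolved):* Let $\sigma$ be a sign, and let $B$ be a $T_0$-invariant set on which $\lambda^\sigma>a>0$. Put $t=\sigma\lceil(1+3\beta)\ell/a\rceil$. Then
$$\lim_{d\to\infty}\limsup_{N\to\infty}\frac1{D_d}\sum_{|k|_\infty\le d}\|\mathcal AK_{T_0}^t(1_Be_k)\|^2=0 .$$

*Proof.* Replacing $T_0$ by its inverse if necessary, assume $\sigma=+$. Take the set $B'\subset B$ and the conditional measures $\mu_x$ from Lemma A.1. Let $g=K_{T_0}^t(1_Be_k)$.

The function $\mathcal A^2g$ is bounded by one and has Lipschitz constant $O(1/\eta)$. So $(\mathcal A^2g)\circ T_0^{-t}$ varies by $O(e^{-at}/\eta)=o(1)$ on each element of the partition of $B'$. Consequently,
$$\|\mathcal Ag\|^2=\int_Be_k\,\overline{(\mathcal A^2g)\circ T_0^{-t}}\,d\mu\le\mu(B\setminus B')+\int_{B'}\Big|\int e_k\,d\mu_x\Big|\,d\mu(x)+o(1).$$
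By Wiener's lemma, the average of $|\int e_k\,d\mu_x|^2$ over $|k|_\infty\le d$ tends to zero, since $\mu_x$ has no atoms. Apply Cauchy–Schwarz and dominated convergence, and then let $\mu(B\setminus B')\to0$. ∎

**Theorem 4.3** *(Strong Converse):* For every $T_0\in\mathcal T$ and $\theta,\gamma>0$ there is $d_0$ such that, for every $d\ge d_0$ and every sequence of learners,
$$\inf_{T\in\mathcal N_N(T_0)}\mathbb P_T\big(\delta_T(S)\le\theta/\ell,\ \operatorname{ex}_d(S)\ge\Phi_{T_0}(\theta)+\gamma\big)\to0 .$$
The learners may depend on $T_0$ and $d$.

*Proof.* Choose $\beta$ with $(1+3\beta)^2(1+\beta)^2\le1+\gamma/4$. Let $B_0=\{\Lambda\le2\theta/\pi\}$, where $w_\theta=1$.

Partition the complement, up to a null set, into invariant sets $B_1,\dots,B_m$. Do this so that each $B_j$ has a number $a_j>0$ and a sign $\sigma_j$ with
$$a_j<\lambda^{\sigma_j}=\Lambda\le(1+\beta)a_j\quad\text{on }B_j .$$
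Put $\psi_j=\psi((1+3\beta)\theta/a_j)$. Concavity of $\psi$ gives
$$\mu(B_0)+\sum_{j\ge1}\psi_j^2\,\mu(B_j)\le\Phi_{T_0}(\theta)+\gamma/4. \tag{3}$$

We first separate these sets. For $i\ne j$, the operator $1_{B_i}P_d1_{B_j}$ has rank at most $D_d$. Bounding its trace norm by $\sqrt{D_d}$ times its Hilbert–Schmidt norm gives
$$\frac{|\operatorname{tr}(P_S1_{B_i}P_d1_{B_j})|^2}{D_d^2}\le\int_{B_i}\int_{B_j}\frac{|\sum_ke_k(x-y)|^2}{D_d}\,dy\,dx .$$
The integrand is a Fejér kernel, so the right side tends to $\mu(B_i\cap B_j)=0$ as $d\to\infty$. Thus, for large $d$ and all $S$,
$$\operatorname{ex}_d(S)\le\mu(B_0)+\frac1{D_d}\sum_{j\ge1}\sum_k\|P_S1_{B_j}e_k\|^2+\gamma/4. \tag{4}$$

Let $t_j=\sigma_j\lceil(1+3\beta)\ell/a_j\rceil$ and $g_{jk}=K_{T_0}^{t_j}(1_{B_j}e_k)$. If $T\in\mathcal N_N(T_0)$, then $T^{t_j}=T_0^{t_j}$ outside a set of measure at most $|t_j|\ell^{-5/4}=o(1)$. If also $\delta_T(S)\le\theta/\ell$, then squaring the bound in Lemma 2.1 gives
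$$\|P_S1_{B_j}e_k\|^2\le\psi_j^2\,\mu(B_j)+3\|P_Sg_{jk}\|+o(1). \tag{5}$$

By Lemma 4.2, we can choose $\zeta>0$ and $d_0$ so that, for each $d\ge d_0$ and all large $N$,
$$\frac3{D_d}\sum_{j,k}\big(\|\mathcal Ag_{jk}\|+\zeta\big)^{1/2}\le\gamma/4 .$$
Apply Proposition 4.1 to the finitely many sequences $g_{jk}$. Outside an event of probability $o(1)$, the bound $\delta_{T_\omega}(S)\le\theta/\ell$ together with (3)–(5) implies
$$\operatorname{ex}_d(S)\le\Phi_{T_0}(\theta)+3\gamma/4+o(1).$$
So the probability in the statement, averaged over $T_\omega$, tends to zero. Since $T_\omega\in\mathcal N_N(T_0)$ with probability tending to one, the infimum tends to zero as well. ∎

**Remark 4.4** *(Choice of the Perturbation Density):* The proof uses $\ell^{-2}\ll q\ll\ell^{-1}$. The first inequality makes the perturbation visible to a subspace of proximity $O(1/\ell)$. The second makes it invisible to most orbits of length $O(\ell)$. This is why no continuity of Lyapunov exponents is needed. □

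## 5 Dictionary Learning by Gradual Exchange

### 5.1 The Algorithm

[*Informal description:*] We first fit a nonlinear one-step model. From it we build an operator $\Theta$ that assigns an angle to each observable. The angle is $\theta/\ell$ times the number of steps for which the observable stays resolved, capped at $\pi/2$. It changes by at most $\theta/\ell$ per step.

We then build a very accurate but uninformative subspace, supported on thin tubes around random trajectories. Sampling along these trajectories copies observables into that subspace. Finally, we rotate each copy toward its original by the angle $\Theta$.

The parameters are $\theta>0$, $\beta\in(0,1/7)$, and $\kappa>0$. Set
$$\theta_0=(1-2\beta)\theta,\qquad H=\lceil\ell^2\rceil,\qquad M=\lceil\ell^{2n+21}\rceil .$$
Let $\Delta\ge0$ be the Laplacian, and let $\rho_\tau=(I+e^{-2\tau}\Delta)^{-1}$.

**Algorithm 1** *(Gradual Exchange)*

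1. *One-step model.* Query the regular grid with $\lfloor(N/2)^{1/n}\rfloor$ points per axis. From a fixed $d_\infty$-dense sequence in $\mathcal T$, take the first map $\hat T$ within $e^{-\ell}$ of all the answers. Put $U=K_{\hat T}$.

2. *Filters.* Let $G_1$ be the average of $\rho_\tau$ over $\tau/\ell\in[1-4\beta,1-3\beta]$. Let $G_2$ be its average over $\tau/\ell\in[1-2\beta,1-\beta]$. Put
$$Y=\ell\sum_{t\in\mathbb Z}e^{-|t|/\ell^2}U^tP_{\lfloor\ell\rfloor}U^{-t},\qquad G_0=Y(I+Y)^{-1},\qquad Q=G_2G_0 .$$

3. *Angle operator.* Let $(\pi_t)_{t\in\mathbb Z}$ be probability weights proportional to $e^{-\kappa|t|/\ell}$, and let $z=e^{-\kappa\pi/(2\theta_0)}$. Put
$$L=I-G_0G_1G_0,\qquad Z=\sum_t\pi_tU^{-t}LU^t,$$
$$X=-\frac{\theta_0}\kappa\log\big(zI+(1-z)Z\big),\qquad\Theta=QXQ^* .$$

4. *Trajectories.* Draw independent uniform states $x_1,\dots,x_M$ and record $2H$ steps from each.
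   - If $x_i$ has least period $p\le2H$, call $i$ *short*, and set $p_i=p$ and $a_{it}=p^{-1/2}$.
   - Otherwise call $i$ *long*, and set $p_i=H$ and $a_{it}=\sqrt{2/H}\sin(\pi t/H)$.

   On $\mathcal H=\bigoplus_i\mathbb C^{\mathbb Z/p_i\mathbb Z}$ define the unitary $(Vc)_{it}=c_{i,t+1}$. For continuous $u$ put
$$(Ru)_{it}=M^{-1/2}a_{it}\,u(T^tx_i)\quad(0\le t<p_i),\qquad F=R\Theta .$$

5. *Tubes.* Choose $r>0$ as in Lemma 5.3. Record $2H$ steps from each of the $n$ points obtained by adding $r$ to one coordinate of $x_i$. Let $A_{it}$ be the resulting finite-difference estimate of $DT^t(x_i)$. Let $\chi_{it}$ be the $L^2$-normalized indicator of the ellipsoid $T^tx_i+A_{it}\{|v|\le r\}$. Put
$$Jc=\sum_{i\text{ short}}\sum_{t=0}^{p_i-1}c_{it}\chi_{it}+\sum_{i\text{ long}}\sum_{t=0}^{2H-1}\sin\Big(\frac{\pi t}{2H}\Big)c_{i,t\bmod H}\,\chi_{it}.$$

6. *Exchange.* Put $A=(JF)^*-JF$ and return $S=e^AJ\mathcal H$.

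For large $N$ the algorithm uses at most $N$ snapshots, and $\dim S\le2HM=O(\ell^{2n+23})$. All the operators commute with complex conjugation, so $S$ has a real basis.

### 5.2 Basic Properties

The operators $G_0,G_1,G_2,L,Z$ are positive contractions. Hence $0\le X\le\pi/2$ and $0\le\Theta\le\pi/2$. Write $K=K_T$. For any operator $O$ write $\tilde O=UOU^*$, and set
$$\nu^2=\frac{\theta^2}{\kappa^2}+\frac{5b}{\beta\kappa}.$$

**Proposition 5.1** *(The Angle Operator Varies Slowly):* For large $N$, uniformly over $T\in\mathcal T$:

(a) $d_\infty(T,\hat T)\le Ce^{-\ell}$;

(b) $\Theta$ maps $L^2$ into the continuous functions, with $\|\Theta u\|_\infty\le C\ell^{3+n/2}\|u\|$;

(c) $\|\Theta-X\|\le4\nu$;

(d) $\|K\Theta K^*-\Theta\|\le(\theta_0+2b\nu/\beta)/\ell+O(\ell^{-2})$.

*Proof.* (a) The grid has spacing $h=O(N^{-1/n})$. The difference $T-\hat T$ is $O(h)$, so it lifts to an $\mathbb R^n$-valued function. On a block of $s^n$ grid points, tensor-product interpolation has bounded norm and reproduces polynomials of degree less than $s$. Taylor's theorem then bounds the difference by $C(e^{-\ell}+h^s)\le Ce^{-\ell}$.

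(b) We have $\|P_{\lfloor\ell\rfloor}u\|_\infty\le(2\ell+1)^{n/2}\|u\|$. So the series for $Yu$ converges uniformly, and $\|Yu\|_\infty\le C\ell^{3+n/2}\|u\|$. Moreover,
$$\rho_\tau=\int_0^\infty e^{-y}\exp(-ye^{-2\tau}\Delta)\,dy \tag{6}$$
is an average of translations, and hence so is $G_2$. The remaining factors of $\Theta$ are uniformly bounded on $L^2$.

(c) We first estimate the variation of the filters. Since $\|\nabla U^{\pm1}u\|\le e^b\|\nabla u\|$, we have $e^{-2b}\Delta\le U\Delta U^*\le e^{2b}\Delta$ as quadratic forms. Inversion reverses order, so
$$\rho_{\tau-b}\le\tilde\rho_\tau\le\rho_{\tau+b}.$$
Average over an interval $[\tau_1,\tau_1+\beta\ell]$ and cancel the overlapping parts. The corresponding average $G$ satisfies
$$\pm(\tilde G-G)\le\frac b{\beta\ell}(I-\rho_{\tau_1-b}).$$
In particular, $\|\tilde G_1-G_1\|\le b/(\beta\ell)$. For $G=G_2$ we have $\rho_{\tau_1-b}\ge G_1$ once $\beta\ell\ge b$, and therefore
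$$\|(\tilde G_2-G_2)u\|\le\frac b{\beta\ell}\|(I-G_1)^{1/2}u\|. \tag{7}$$
Here we used that $\pm O\le O'$ implies $|\langle Ou,v\rangle|^2\le\langle O'u,u\rangle\langle O'v,v\rangle$.

Next, $e^{-1/\ell^2}Y\le\tilde Y\le e^{1/\ell^2}Y$ and $I-G_0=(I+Y)^{-1}$. These give
$$\|\tilde G_0-G_0\|\le2\ell^{-2}. \tag{8}$$
Thus $\|\tilde L-L\|\le2b/(\beta\ell)$ for large $N$. Since $\sum_t\pi_t|t|=1/\sinh(\kappa/\ell)\le\ell/\kappa$, we obtain $\|Z-L\|\le2b/(\beta\kappa)$.

We also have $Z\le zI+(1-z)Z$, and $y\log^2y\le1$ on $(0,1]$. Hence $\|XZX\|\le\theta^2/\kappa^2$, and $\|XLX\|\le\nu^2$. The decomposition $L=(I-G_0^2)+G_0(I-G_1)G_0$ into positive terms now yields
$$\|(I-G_0)X\|\le\nu,\qquad\|(I-G_1)^{1/2}G_0X\|\le\nu. \tag{9}$$
Since $G_1\le G_2\le I$, it follows that $\|(I-Q)X\|\le2\nu$. This proves (c).

(d) Consecutive weights $\pi_t$ differ by a factor $e^{\pm\kappa/\ell}$. So $Z'=zI+(1-z)Z$ satisfies
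$$e^{-\kappa/\ell}Z'\le\tilde Z'\le e^{\kappa/\ell}Z'.$$
Operator monotonicity of the logarithm gives $\|\tilde X-X\|\le\theta_0/\ell$. By (7)–(9),
$$\|\tilde\Theta-\Theta\|\le\|\tilde X-X\|+2\|(\tilde Q-Q)X\|\le\frac{\theta_0+2b\nu/\beta}\ell+O(\ell^{-2}).$$

It remains to replace $U$ by $K$. Let $\eta=Ce^{-\ell}$ be the bound in (a). For $u\in H^1$, let $\bar u$ be its local average over cubes of half-side $\eta$, so that $\|u-\bar u\|\le C\eta\|\nabla u\|$. The difference $|\bar u(Tx)-\bar u(\hat Tx)|$ is at most $C\eta$ times the average of $|\nabla u|$ over the cube of half-side $2\eta$ about $Tx$. Both maps preserve volume, so
$$\|(K-U)u\|\le C\eta\|\nabla u\|.$$
Finally $\|\nabla\rho_\tau u\|\le e^\tau\|u\|$, whence $\|(K-U)G_2\|=O(e^{-\beta\ell})$. The operator $\Theta$ begins and ends with $G_2$, so (d) follows. ∎

**Lemma 5.2** *(Trajectories Copy the Dynamics):* With probability $1-O(1/\ell)$, uniformly over $T\in\mathcal T$,
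$$\|F^*F-\Theta^2\|\le\ell^{-4},\qquad\|VFK^*-F\|\le\|K\Theta K^*-\Theta\|+O(\ell^{-2}).$$

*Proof.* Let $\Xi$ be either $\Theta$ or $K\Theta K^*-\Theta$. Neither depends on the random states. By Proposition 5.1(b), $(\Xi u)(x)=\langle u,k_x\rangle$ with $\|k_x\|\le C\ell^{3+n/2}$.

The operator $(R\Xi)^*R\Xi$ is the average of the $M$ independent operators
$$\sum_ta_{it}^2\,k_{T^tx_i}k_{T^tx_i}^* .$$
Each has Hilbert–Schmidt norm $O(\ell^{6+n})$. The weights satisfy $\sum_ta_{it}^2=1$. They depend on $x_i$ only through its period, which is a $T$-invariant function. Invariance of $\mu$ therefore shows that each operator has mean $\Xi^*\Xi$.

The mean squared Hilbert–Schmidt deviation of the average is $O(\ell^{12+2n}/M)=O(\ell^{-9})$. Hence
$$\|(R\Xi)^*R\Xi-\Xi^*\Xi\|\le\ell^{-4}$$
with probability $1-O(1/\ell)$. This gives the first claim, and also $\|R\Xi\|\le\|\Xi\|+\ell^{-2}$.

The vector $(VR-RK)u$ vanishes on short trajectories. On long ones, because $a_{i0}=a_{iH}=0$, its entries are
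$$M^{-1/2}(a_{i,t+1}-a_{it})\,u(T^{t+1}x_i).$$
The squares of these weight differences sum to $O(H^{-2})$. The same moment argument gives $\|(VR-RK)\Theta\|=O(\ell^{-2})$ with probability $1-O(1/\ell)$. To finish, write
$$VFK^*-F=(VR-RK)\Theta K^*+R(K\Theta K^*-\Theta).\qquad∎$$

**Lemma 5.3** *(Thin Tubes Carry a Nearly Invariant Subspace):* After Step 4, the learner can choose $r$ so that, almost surely, $J$ is an isometry whose range is supported on a set of measure at most $1/N$, and
$$\|FJ\|\le1/H,\qquad\|KJ-JV\|\le4/H .$$

*Proof.* Almost surely the recorded trajectories do not meet each other. The centers of the ellipsoids used in $J$ are then distinct. Also, $DT^p=I$ almost everywhere on $\{x:T^px=x\}$, because the derivative of a $C^1$ map vanishes almost everywhere on a level set. So almost surely $DT^{p_i}(x_i)=I$ for every short $i$.

The ellipsoids lie in balls of radius $\sqrt n\,e^{2bH}r$ about known centers. For small $r$ these balls are disjoint, and their union $\Omega_r$ has measure at most $1/N$. The identity $\sin^2+\cos^2=1$ then makes $J$ an isometry. The operator $F$ is known and has finite rank, so $\|FJ\|\le\|F1_{\Omega_r}\|\to0$ as $r\to0$.

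In the rest of the proof $N$ is fixed, and implied constants depend only on $N,n,s,\Gamma$. Taylor's theorem gives
$$T^t(x_i+v)=T^tx_i+A_{it}v+O(r^2)\qquad(|v|\le r,\ 0\le t\le2H).$$
So the image of the initial ball lies in the ellipsoid dilated by $1+O(r)$. Their volumes agree up to a factor $1+O(r)$. Hence $\chi_{it}=K^{-t}\chi_{i0}+O(\sqrt r)$ in $L^2$. For short $i$, the same argument gives $K^{-p_i}\chi_{i0}=\chi_{i0}+O(\sqrt r)$.

Up to an error $O(\sqrt r)\|c\|$, the vector $(KJ-JV)c$ thus equals
$$\sum_{i\text{ long}}\sum_{t=0}^{2H-1}\Big(\sin\frac{\pi(t+1)}{2H}-\sin\frac{\pi t}{2H}\Big)c_{i,(t+1)\bmod H}\,\chi_{it}.$$
This has norm at most $\pi\|c\|/H$. Every smallness condition on $r$ involves only quantities known after Step 4. ∎

**Proposition 5.4** *(Rotation Produces an Accurate Subspace):* On the event of Lemma 5.2, almost surely,
$$\delta_T(S)\le\|K\Theta K^*-\Theta\|+O(\ell^{-2}).$$
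Moreover, $\|P_Sf\|^2=\langle\sin^2(\Theta)f,f\rangle+o(1)$ for each fixed $f\in L^2$. Both estimates are uniform over $T\in\mathcal T$.

*Proof.* Put $\Pi=JJ^*$ and $E=VFK^*-F$. For large $N$ we have $\|F\|\le2$. Lemma 5.3 gives $\|FJ\|=O(1/H)$ and $\|FK^*J\|=O(1/H)$, so $\|EJ\|=O(1/H)$. Therefore
$$K(JF)K^*-JF=JE(I-\Pi)+O(1/H).$$
The operator $O=JE(I-\Pi)$ satisfies $O=\Pi O(I-\Pi)$, which implies $\|O^*-O\|=\|O\|$. Hence $\|KAK^*-A\|\le\|E\|+O(1/H)$.

The exponential is 1-Lipschitz on skew-adjoint operators, so
$$\|Ke^AJ-e^AJV\|\le\|KAK^*-A\|+\|KJ-JV\|\le\|E\|+O(1/H).$$
The map $e^AJ$ is an isometry onto $S$. Lemma 5.2 now gives the first claim.

For the second, put $W=JF(I-\Pi)$. Then $A=W^*-W+o(1)$ and $W^*W=\Theta^2+o(1)$ in norm. Also $\|\Pi f\|=o(1)$, because the range of $J$ is supported on a set of measure at most $1/N$. For $f'=(I-\Pi)f$, the exponential series gives
$$\Pi e^{W-W^*}f'=W\sum_{j\ge0}\frac{(-W^*W)^j}{(2j+1)!}f' .$$
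The squared norm of this vector is $\langle\sin^2(\sqrt{W^*W})f',f'\rangle$. The claim follows because $\|P_Sf\|=\|\Pi e^{-A}f\|$ and $y\mapsto\sin^2\sqrt y$ is entire. ∎

## 6 Gradual Exchange Attains the Frontier

It remains to show that $\Theta$ assigns large enough angles. We first check that observables stay predictable for the expected time.

**Lemma 6.1** *(Predictability Horizon):* Fix $T_0\in\mathcal T$, $a>0$, and $c\in(0,1)$. Let $g\in L^2$ vanish outside $B=\{\Lambda<a\}$. Then
$$\|g(\hat T^t(\cdot+v))-g\circ T_0^t\|\to0 .$$
The convergence is uniform over $|t|\le c\ell/a$, $|v|\le e^{-c\ell}$, and all $\hat T\in\mathcal T$ with $d_\infty(\hat T,T)\le e^{-c\ell}$ for some $T\in\mathcal N_N(T_0)$.

*Proof.* We treat $t\ge0$. Negative times follow in the same way from the inverse maps.

The functions $m^{-1}\log\|DT_0^m\|$ converge to $\lambda^+$ in $L^1$. So do their Birkhoff limits under $T_0^m$, since these are conditional expectations that fix $\lambda^+$. Given $\zeta>0$, there are therefore $a'<a$, an integer $m$, a constant $C$, and a set $B'\subset B$ with $\mu(B\setminus B')\le\zeta$, such that
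$$\prod_{i<j}\|DT_0^m(T_0^{im}x)\|\le Ce^{a'mj}\qquad(j\ge0,\ x\in B').$$
Discard the points whose $T$- and $T_0$-orbits differ by time $c\ell/a$. They have measure $O(\ell^{-1/4})$.

Fix $a''\in(a',a)$. As $T\to T_0$ in $C^1$, there is $r_0>0$ with the following property for large $N$. On the ball of radius $r_0$ about any $y$, the map $T^m$ has Lipschitz constant at most $e^{(a''-a')m}\|DT_0^m(y)\|$. This number is at least one.

For a remaining point $x$, let $d_j$ be the distance between $\hat T^{jm}(x+v)$ and $T^{jm}x$. As long as $d_j\le r_0$,
$$d_{j+1}\le e^{(a''-a')m}\|DT_0^m(T_0^{jm}x)\|\,d_j+Ce^{-c\ell}.$$
By induction, $d_j\le C(j+1)e^{a''mj-c\ell}=o(1)$ for $jm\le c\ell/a$. The global Lipschitz bound covers the intermediate times.

Since $\zeta$ is arbitrary, the distance between $\Psi=\hat T^t(\cdot+v)$ and $T_0^t$ tends to zero in measure on $B$. Both maps preserve $\mu$. Approximating $g$ by continuous functions gives
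$$\|1_B(g\circ\Psi-g\circ T_0^t)\|\to0.$$
The two compositions have equal norms, and the second vanishes outside $B$. So the indicator can be removed. ∎

**Theorem 6.2** *(One Algorithm Is Optimal for Every System):* Given $\theta,\gamma>0$, there are $\beta,\kappa$, depending only on $\theta,\gamma,b$, for which Algorithm 1 satisfies the following.

(a) $\displaystyle\inf_{T\in\mathcal T}\mathbb P_T\big(\delta_T(S)\le\theta/\ell\big)\to1$.

(b) For every $T_0\in\mathcal T$ and $f\in L^2$,
$$\inf_{T\in\mathcal N_N(T_0)}\mathbb P_T\Big(\|P_Sf\|^2\ge\int(w_\theta-\gamma)|f|^2\,d\mu\Big)\to1 .$$

*Proof.* Choose $\beta<1/7$ with $12\beta\le\gamma/4$, and put $\nu_1^2=2e^{-\kappa\beta/\theta_0}$. Choose $\kappa$ so large that
$$2b\nu/\beta\le\beta\theta,\qquad2\nu_1+4\nu\le\gamma/4 .$$
By Propositions 5.1(d) and 5.4, $\delta_T(S)\le(1-\beta)\theta/\ell+O(\ell^{-2})$ with probability $1-O(1/\ell)$. This proves (a).

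For (b), let $\|f\|=1$ and consider an arbitrary sequence $T\in\mathcal N_N(T_0)$. Fix $y\in(0,\pi/2-\beta)$ and set
$$c=1-5\beta,\qquad a=\frac{c\theta_0}{y+\beta},\qquad g=1_{\{\Lambda<a\}}f .$$

We claim that both $G_0$ and $G_1$ move $U^tg$ by $o(1)$, uniformly for $|t|\le c\ell/a$.

- For $G_0$, the bound $I-G_0\le(I+\ell P_{\lfloor\ell\rfloor})^{-1}$ gives the claim at $t=0$. Inequality (8) extends it to $|t|=O(\ell)$.
- By (6), $G_1$ averages translations by a random vector with second moment $O(e^{-2(1-4\beta)\ell})$. This vector has length at most $e^{-c\ell}$ with probability $1-o(1)$. By Proposition 5.1(a) and Lemma 6.1, all such translates of $U^tg$, including $U^tg$ itself, are within $o(1)$ of $g\circ T_0^t$.

Thus $\langle LU^tg,U^tg\rangle=o(1)$ in this range of $t$. The remaining weights $\pi_t$ sum to $e^{-\kappa c/a}+o(1)$, so
$$\langle Zg,g\rangle\le e^{-\kappa c/a}\|g\|^2+o(1).$$

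Let $\Pi_y$ be the spectral projection of $X$ on $[y,\pi/2]$. The definition of $X$ gives
$$I-\Pi_y\le e^{\kappa y/\theta_0}\big(zI+(1-z)Z\big).$$
By the choices of $z$, $y$, and $a$, it follows that $\|(I-\Pi_y)g\|\le\nu_1\|g\|+o(1)$. Now
$$\|g\|^2=\langle f,g\rangle\le\|\Pi_yf\|\,\|g\|+\|(I-\Pi_y)g\| ,$$
and therefore $\liminf\|\Pi_yf\|^2\ge\|g\|^2-2\nu_1$.

The spectral theorem gives $\langle\sin^2(X)f,f\rangle=\int_0^{\pi/2}\sin(2y)\|\Pi_yf\|^2\,dy$. By Fatou's lemma and Fubini's theorem,
$$\liminf\langle\sin^2(X)f,f\rangle\ge\int\sin^2\Big(\big(\min\{c\theta_0/\Lambda,\pi/2\}-\beta\big)_+\Big)|f|^2\,d\mu-2\nu_1 .$$
Since $c\theta_0\ge(1-7\beta)\theta$, the squared sine is at least $w_\theta-12\beta$.

The identity $\sin^2y=(1-\cos2y)/2$ and Proposition 5.1(c) give $\|\sin^2\Theta-\sin^2X\|\le4\nu$. Hence
$$\liminf\langle\sin^2(\Theta)f,f\rangle\ge\int w_\theta|f|^2\,d\mu-\gamma/2 .$$
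Proposition 5.4 completes the proof. ∎

We can now solve Problem 3.2.

**Theorem 6.3** *(The Accuracy–Expressiveness Frontier):* For every $T_0\in\mathcal T$ and $\theta>0$,
$$\sup\{\alpha:(\theta,\alpha)\text{ is attainable at }T_0\}=\int_{\mathbb T^n}\sin^2\Big(\min\Big\{\frac\theta{\Lambda(x)},\frac\pi2\Big\}\Big)\,d\mu(x).$$

*Proof.* Theorem 4.3 gives the upper bound. For the lower bound, apply Theorem 6.2 to the finitely many characters with $|k|_\infty\le d$, and use $|e_k|=1$. ∎

**Corollary 6.4** *(Dynamical Meaning of the Frontier):* Let $T_0\in\mathcal T$.

(a) $\Phi_{T_0}(\theta)=1$ if and only if $\theta\ge\frac\pi2\|\Lambda\|_\infty$.

(b) $\Phi_{T_0}(\theta)\to\mu\{\Lambda=0\}$ as $\theta\downarrow0$.

(c) $\Phi_{T_0}(\theta)=1$ for all $\theta>0$ if and only if the entropy $h_\mu(T_0)$ is zero.

(d) The function $\Phi_{T_0}$ determines the distribution of $\Lambda$.

*Proof.* Parts (a) and (b) follow from the formula.

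For (c), Pesin's entropy formula [19] equates $h_\mu(T_0)$ with the integral of the sum of the positive exponents. The exponents sum to zero. So the entropy vanishes exactly when $\Lambda=0$ almost everywhere.

For (d), let $\xi$ be independent of $\Lambda$, with density $\sin2y$ on $[0,\pi/2]$. Then $\Phi_{T_0}$ is the distribution function of $\xi\Lambda$. The characteristic function of $\log\xi$ is real analytic, so its zeros are isolated. Dividing by it and using continuity recovers the law of $\log\Lambda$ on $\{\Lambda>0\}$. The mass at zero is given by (b). ∎

The relation $\epsilon=\theta/\ell$ is the same as $N=\exp(n\theta/(s\epsilon))$. So, in the sense of Problem 3.2, a budget of $\exp(c/\epsilon)$ snapshots with $c>0$ allows expressiveness arbitrarily close to one exactly when
$$c\ge\frac{\pi n}{2s}\|\Lambda\|_\infty .$$
By comparison, Proposition 5.1(a) gives a nonlinear one-step model with error $\epsilon$ from $O(\epsilon^{-n/s})$ snapshots.

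**Remark 6.5** *(Scope of the Two Bounds):* Theorem 4.3 applies to T-SSD with any initial dictionary of at most $N$ functions. It also applies to neural dictionaries and to schemes that alternate growing and pruning. It covers independent sampling and independent measurement noise, since a learner can simulate both.

Theorem 6.2 needs exact data and nearby initial conditions, and its dictionary functions have narrow spikes. Its role is to show that the converse cannot be improved. We do not prove that the curve is attainable from independent or noisy snapshots. □

## 7 Examples

We evaluate the frontier for three kinds of systems on $\mathbb T^2$.

### 7.1 Cat Map

For $T_0(x,y)=(2x+y,x+y)$, the function $\Lambda$ is the constant $\lambda=\log\frac{3+\sqrt5}2$. The frontier is $\sin^2(\theta/\lambda)$ up to $\theta=\pi\lambda/2$, and equals one afterwards. With $s=2$, the threshold for full expressiveness is $\log N\approx1.51/\epsilon$. Halving the tolerance squares the required amount of data, to leading order in the exponent.

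### 7.2 Skew Shift

Let $T_0(x,y)=(x+\omega,x+y)$ with $\omega$ irrational. On the orthogonal complement of the functions of $x$, its Koopman operator has countable Lebesgue spectrum. The cat map has the same spectrum on functions of mean zero. Here, however, $\Lambda=0$, and the frontier is identically one. Continuous spectrum alone does not force an exponential cost in data.

### 7.3 Mixed Phase Space

Suppose $\Lambda=0$ on a set of area $m$, and $\Lambda=\lambda>0$ elsewhere. Then
$$\Phi_{T_0}(\theta)=m+(1-m)\sin^2\big(\min\{\theta/\lambda,\pi/2\}\big).$$
Raising the expressiveness above $m$ by any fixed amount requires a number of snapshots exponential in $1/\epsilon$.

## 8 Conclusions

For smooth conservative torus maps observed without noise, we have determined the asymptotically optimal trade-off among data, accuracy, and expressiveness in the local minimax sense. It depends on the system only through the distribution of the largest modulus of its Lyapunov exponents. A single algorithm attains it to any fixed margin, with a dictionary of size polynomial in $1/\epsilon$. Open questions include the exact frontier for independent or noisy snapshots, the finer rates for systems of zero entropy, and the corresponding theory for dissipative systems.

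## Appendix A: Results Used from the Literature

**Lemma A.1** *(Strong Unstable Manifolds [18,20,21]):* Let $T$ be a volume-preserving $C^2$ diffeomorphism of $\mathbb T^n$. Let $B$ be an invariant set on which $\lambda^+>a>0$. For every $\zeta>0$ there are a set $B'\subset B$ with $\mu(B\setminus B')\le\zeta$, a constant $C$, and a measurable partition of $B'$, such that:

(a) every element $W$ satisfies $\operatorname{diam}T^{-t}W\le Ce^{-at}$ for all $t\ge0$;

(b) almost all conditional measures $\mu_x$ on the elements have no atoms.

This is Pesin's invariant manifold theorem together with absolute continuity, in the form we need. Up to small measure, $B$ is a finite disjoint union of small pieces of Pesin blocks, each with a gap in the Lyapunov spectrum between $a$ and $\lambda^+$. Partition each piece by its local strong unstable manifolds, which satisfy (a). The conditional measures are absolutely continuous with respect to volume on these manifolds of positive dimension, which gives (b).

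**Lemma A.2** *(Matrix Chernoff Bound [22]):* Let $X_j$ be independent positive semidefinite $k\times k$ random matrices with $\|X_j\|\le\varrho$ and $\|\sum_j\mathbb EX_j\|\le m$. Then, for $t\ge em$,
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le k\,(em/t)^{t/\varrho}.$$

## References

[1] M. Haseli and J. Cortés. Generalizing dynamic mode decomposition: balancing accuracy and expressiveness in Koopman approximations. *Automatica* 153, 2023. arXiv:2108.03712.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. *J. Nonlinear Sci.* 25, 2015.

[3] M. Korda and I. Mezić. On convergence of extended dynamic mode decomposition to the Koopman operator. *J. Nonlinear Sci.* 28, 2018.

[4] F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. *J. Nonlinear Sci.* 33, 2023.

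[5] D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817.

[6] M. Haseli and J. Cortés. Learning Koopman eigenfunctions and invariant subspaces from data: symmetric subspace decomposition. *IEEE Trans. Automat. Control* 67, 2022.

[7] D. Shah and J. Cortés. A unified algebraic framework for subspace pruning in Koopman operator approximation via principal vectors. arXiv:2603.29001.

[8] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, and M. J. Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091.

[9] M. Haseli and J. Cortés. Invariance proximity: closed-form error bounds for finite-dimensional Koopman-based models. arXiv:2311.13033.

[10] M. J. Colbrook, I. Mezić, and A. Stepanenko. Adversarial dynamical systems characterize when data-driven learning succeeds or fails. arXiv:2407.06312.

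[11] T. Hauser and J. Hölz. Entropy based lower dimension bounds for finite-time prediction of Dynamic Mode Decomposition algorithms. arXiv:2504.20269.

[12] D. DeSantis and Y. T. Lin. On the dynamical information contained in finite Koopman models. arXiv:2612.09023.

[13] T. Berry and S. Das. Learning theory for dynamical systems. *SIAM J. Appl. Dyn. Syst.* 22, 2023.

[14] J. Hájek. Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1972.

[15] L. Mandelstam and I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Phys. USSR* 9, 1945.

[16] I. D. Berg. On approximation of normal operators by weighted shifts. *Michigan Math. J.* 21, 1975.

[17] K. R. Davidson. Almost commuting Hermitian matrices. *Math. Scand.* 56, 1985.

[18] Ya. B. Pesin. Families of invariant manifolds corresponding to nonzero characteristic exponents. *Math. USSR Izv.* 10, 1976.

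[19] Ya. B. Pesin. Characteristic Lyapunov exponents and smooth ergodic theory. *Russian Math. Surveys* 32, 1977.

[20] C. Pugh and M. Shub. Ergodic attractors. *Trans. Amer. Math. Soc.* 312, 1989.

[21] L. Barreira and Ya. Pesin. *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
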